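# The Exact Number of Identifiable Latent States under Shared Mixture Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent attribute is useful only if its parameters can be recovered from observed data. Consider a latent attribute with three conditionally independent views of sizes $a\le b\le c$, and an observed context with $m\ge2$ values that is independent of the latent attribute. Zheng, Jiang and Tan proved that this model is generically identifiable with up to $b$ latent states. Tensor uniqueness theorems raise this bound, but applied one context at a time they cannot pass $abc/(a+b+c-2)$. We show that the exact threshold is
$$\min\Big\{\Big\lfloor \frac{m(abc-1)}{m(a+b+c-3)+1}\Big\rfloor,\ (a-1)(b-1)+1\Big\}$$
whenever $ab\ge2(a+b+c)^{3/2}$ or $c>(a-1)(b-1)$, and that this number is an upper bound for all sizes. The first condition holds for a density-one set of sizes, and there the model can be identifiable even though each context alone has infinitely many decompositions. The second condition covers every model with a binary label, where the original bound turns out to be sharp.

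## 1 Introduction

Latent attributes let a data-processing pipeline represent factors that its schema does not record. The fair pre-processing framework LatentPre [1] fits such an attribute and then resamples the data from the fitted model. The procedure is justified by an identifiability theorem, which also limits how many states the latent attribute may have.

That theorem [1, Theorem 1] concerns three groups of observed attributes, which we call *views*, and a fourth group, which we call the *context*. The conditional tables of the views change with the context, while the mixture weights do not. If the views have sizes $a\le b\le c$, the theorem allows $\tau\le b$ latent states. Its proof decomposes the table of each context separately and uses the common weights to align the labels.

### 1.1 Limits of Context-by-Context Analysis

Stronger tensor theorems can be substituted into this proof. However, one context has $\tau(a+b+c-2)-1$ parameters and $abc-1$ free probabilities, so every such argument requires
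$$\tau\le \frac{abc}{a+b+c-2}.\tag{1}$$
Such arguments also say nothing about when identifiability of the whole model fails.

**Example 1 (Large views).** Let $a=b=c=120$. The theorem of [1] allows 120 states, and (1) stops at 4826. We show that two contexts identify up to 4833 states, that 41 or more contexts identify up to 4840, and that both numbers are optimal.

**Example 2 (Binary label).** Let one view be a binary label, so $a=2$. One might hope that many contexts compensate for its small domain. We show that no number of contexts identifies more than $b$ states.

### 1.2 Contributions

Theorem 1 gives an upper bound on the number of identifiable states for all view sizes. It proves that the bound is attained, for every $m\ge2$, in two explicit ranges. In the main range the threshold exceeds the right side of (1) by about $(1-1/m)\,abc/(a+b+c)^2$.

**Challenges.** Beyond (1), each context confines the weights only to a positive-dimensional set. We must show that these sets meet transversally, and that they meet in just one point up to relabeling. Both statements are needed even when there is only one more equation than there are unknowns.

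**Technical overview.** We reduce the problem to constructing a polynomial with prescribed critical points, prescribed linear relations among its critical values, and a Hessian of maximal rank. We let the third coordinates of the points collide in $c$ clusters. The limiting equations come in movable packets, called *hooks*, which we distribute so that the system splits exactly into $c$ matrix problems. Moving the hooks again produces the required Hessian.

**Roadmap.** Section 2 fixes notation and Section 3 states the problem. Section 4 derives the main theorem from an interpolation result, which Section 5 proves. Section 6 compares bounds, Section 7 reviews related work, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Latent Model and Identifiability

As in [1], the latent attribute $X_0$ has $\tau\ge2$ states with positive weights $\pi_1,\dots,\pi_\tau$. The context $X_4$ has $m\ge2$ states and is independent of $X_0$. The views $X_1,X_2,X_3$ are mutually independent given $(X_0,X_4)$. We order them so that their cardinalities satisfy $2\le a\le b\le c$, and put
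$$n=a+b-2,\qquad D=a+b+c-3,\qquad \delta=abc-1-\tau D.$$

For context $s$ and state $l$, drop one entry from each of the three conditional probability vectors. This gives a point $p_{sl}=(x_{sl},y_{sl},z_{sl})\in\mathbb R^D$. Write $q=(x,y)$ and $\hat x=(1,x)$. The law of $X_4$ is observed directly, so we omit it. The rest of the observed distribution is linearly equivalent to
$$\Phi(\pi,p)=(T_1,\dots,T_m),\qquad T_s=\sum_{l=1}^\tau\pi_l\,\hat x_{sl}\otimes\hat y_{sl}\otimes\hat z_{sl}.$$
The domain of $\Phi$ has dimension $\tau(mD+1)-1$. Its target is an affine space of dimension $m(abc-1)$.

**Definition 1 ([1, 2]).** The model is *generically identifiable* if there is a Lebesgue null set $\Omega$ such that any two parameters outside $\Omega$ with the same image differ by a permutation of the latent states.

### 2.2 Critical Points and Hessians

Vector spaces are complex unless stated otherwise, and *general* means outside a proper algebraic subset. Let $\mathcal P$ be the space of polynomials that are affine in each of $x$, $y$ and $z$. Let $\mathcal B$ be the corresponding space in $(x,y)$. Each $f\in\mathcal P$ can be written as $f_0+\sum_{k=1}^{c-1}z_kf_k$ with *slices* $f_k\in\mathcal B$. For $w\in\mathbb C^c$, put $w\cdot f=\sum_{k=0}^{c-1}w_kf_k$.

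Elements of $\mathcal P$ are linear forms in $\hat x\otimes\hat y\otimes\hat z$. Hence, when all weights are nonzero, the annihilator of the image of $d\Phi$ is
$$\mathcal K(p)=\Big\{F\in(\mathcal P/\mathbb C)^m:\ dF_s(p_{sl})=0\text{ for all }s,l,\ \ \sum_sF_s(p_{sl})\text{ is independent of }l\Big\}.$$
In particular, it does not depend on $\pi$.

In the variables $(q,z)$, the Hessian of $f\in\mathcal P$ has the form $\begin{pmatrix}Q&C^{\mathsf T}\\ C&0\end{pmatrix}$, where $C$ has size $(c-1)\times n$. Its kernel contains $0\oplus\ker C^{\mathsf T}$, so its rank is at most $\min(D,2n)$.

**Definition 2.** A polynomial $f\in\mathcal P$ is *regular* at a point if its Hessian there has rank $\min(D,2n)$.

Regularity is an open condition. It forces every kernel vector of the Hessian to have zero $q$-component.

### 2.3 Classical Tools

Let $\mathbb C^\tau_0$ denote the vectors with coordinate sum zero.

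**Fact 1.** If $\Lambda,\Lambda'\subseteq\mathbb C_0^\tau$ have complementary dimensions, then some permutation of the coordinates carries $\Lambda$ to a complement of $\Lambda'$.

Indeed, every exterior power of $\mathbb C^\tau_0$ is an irreducible representation of the symmetric group [13, Proposition 3.12]. The orbit of the Plücker vector of $\Lambda$ therefore spans its exterior power, so some member has nonzero wedge product with the Plücker vector of $\Lambda'$.

**Fact 2 (Rado [14]).** Finitely many subspaces have linearly independent representatives if and only if, for every $j$, any $j$ of them span a space of dimension at least $j$.

**Fact 3.** Let $\tau\le ab-n=(a-1)(b-1)+1$. Then $\tau$ general matrices $\hat x_l\otimes\hat y_l$ are linearly independent, and their span contains only finitely many matrices of the form $\hat x\otimes\hat y$.

Indeed, a general linear space of codimension $n$ meets the $n$-dimensional Segre variety in a finite set that spans the linear space [15, Lecture 18]. Choose $\tau$ independent points of this set and apply semicontinuity.

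## 3 Problem Statement

Given $a,b,c$ and $m$, we ask for which $\tau$ the model is generically identifiable. The candidate threshold is
$$\tau^*=\min\Big\{\Big\lfloor\frac{m(abc-1)}{mD+1}\Big\rfloor,\ (a-1)(b-1)+1\Big\}.$$
The first term is the largest $\tau$ for which $\Phi$ has fewer unknowns than equations. Equivalently, it is the largest $\tau$ with $m\delta\ge\tau$.

## 4 The Identifiability Threshold

**Theorem 1.** *Let $2\le a\le b\le c$, $m\ge2$ and $\tau\ge2$. If the model is generically identifiable, then $\tau\le\tau^*$. Conversely, the model is generically identifiable for every $\tau\le\tau^*$, provided that*

*(A) $ab\ge2(a+b+c)^{3/2}$, or*

*(B) $c>(a-1)(b-1)$.*

Condition (A) holds for $a=b=c\ge108$. Among triples with $c\le M$ it holds whenever $a\ge4M^{3/4}$, and hence for a proportion $1-O(M^{-1/4})$ of them. Condition (B) always holds when $a=2$, and then $\tau^*=b$.

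### 4.1 The Upper Bound

**Lemma 1.** *If $\tau>\tau^*$, the model is not generically identifiable.*

*Proof.* First suppose that $d\Phi$ is nowhere injective. On an open set where its rank is constant, $\Phi$ is locally a projection with positive-dimensional fibers. By Fubini's theorem, any null set misses infinitely many points of some fiber. Thus identifiability fails.

This case occurs whenever $\tau\ge\tau_0:=ab-n+1$. Take $\tau_0$ points $p_l$ in one context. Consider the products $\phi(q)\ell(z)$, where $\phi\in\mathcal B$ vanishes at all the $q_l$ and $\ell$ is affine and vanishes at all the $z_l$. These products and the constants are critical at every $p_l$, and they span a space of dimension at least $1+(n-1)(c-\tau_0)$. Since $abc-\tau_0D=(n-1)(c-\tau_0)$, the $\tau_0D$ gradient conditions are dependent. So the corresponding columns of $d\Phi$ are dependent.

It remains to treat the case where $m\delta<\tau$ and $d\Phi$ is injective somewhere. The domain and target then have equal dimensions. By Section 2.2, $d\Phi$ is invertible for general $p$ and all positive $\pi$.

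Choose a parameter $\theta$ with general $p$ and $\pi_1=\pi_2$. Obtain $\theta'$ by exchanging $p_{11}$ and $p_{12}$. Then $\Phi(\theta)=\Phi(\theta')$. The two parameters are not relabelings of each other, because the second context is unchanged. Since $\Phi$ is a local diffeomorphism at both, they have neighborhoods that map diffeomorphically onto the same open set. We may shrink these so that no point of one is a relabeling of a point of the other. Removing a null set cannot restore identifiability. ∎

### 4.2 A Criterion for Identifiability

For $\theta=(\pi,p)$, let $V_s(\theta)$ be the span of the matrices $\hat x_{sl}\otimes\hat y_{sl}$, $1\le l\le\tau$.

**Lemma 2.** *Let $\tau\le(a-1)(b-1)+1$. For almost every $\theta$, any $\theta'$ with $\Phi(\theta')=\Phi(\theta)$ and $V_s(\theta')=V_s(\theta)$ for all $s$ is a relabeling of $\theta$.*

*Proof.* Let $\mathcal R_s$ be the set of invertible $\tau\times\tau$ matrices $R$ such that $\sum_{l'}R_{ll'}\hat x_{sl'}\otimes\hat y_{sl'}$ has the form $\hat x\otimes\hat y$ for every $l$. This set depends only on context $s$. By Fact 3 it is finite for general $p$.

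A fixed matrix that is not a permutation matrix lies outside $\mathcal R_s$ for general $p$. Indeed, the rows of a member sum to one, and a row with two nonzero entries generally produces a matrix of rank at least two. Hence, for almost every $p$, the set $\mathcal R_1\cap\mathcal R_2$ contains only permutation matrices. Given such a $p$, for almost every $\pi$ the row vectors $\pi R^{-1}$ with $R\in\bigcup_s\mathcal R_s$ are distinct.

The parameter $\theta'$ determines a change of basis $R_s\in\mathcal R_s$ in each context. The joint marginal of the first two views gives $\pi'=\pi R_s^{-1}$. Therefore $R_1=\dots=R_m$, and this is a permutation matrix. After relabeling, the weights and the points $q_{sl}$ agree. Linear independence of the $\hat x_{sl}\otimes\hat y_{sl}$ then determines the $z_{sl}$. ∎

**Lemma 3.** *Let $\tau\le(a-1)(b-1)+1$. Suppose that, for general $p$ and each $(s,l)$, some $F\in\mathcal K(p)$ has $F_s$ regular at $p_{sl}$. Then the model is generically identifiable.*

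*Proof.* Work over $\mathbb C$, and let $Y$ be the closure of the image of $\Phi$. There is a dense Zariski open set $\Theta^\circ$ on which the weights are nonzero, every $V_s$ has dimension $\tau$, the hypothesis holds, and $\Phi$ is a submersion into the smooth locus of $Y$. The real parameters outside $\Theta^\circ$ form a null set.

Let $\theta=(\pi,p)$ and $\theta'$ be points of $\Theta^\circ$ with the same image. Keep $p$ fixed and vary $\pi$. By the submersion property, $\theta'$ extends to a holomorphic family $\theta'(\pi)\in\Theta^\circ$ with $\Phi(\theta'(\pi))=\Phi(\pi,p)$. Both parameters determine the same tangent space of $Y$, so $\mathcal K(p'(\pi))=\mathcal K(p)$.

Thus $dF_s(p'_{sl}(\pi))=0$ for each fixed $F\in\mathcal K(p)$. Differentiating shows that every derivative of $p'_{sl}(\pi)$ lies in the kernel of the Hessian of $F_s$. By the hypothesis at $p'(\pi)$, the point $q'_{sl}(\pi)$ is constant. Consequently
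$$\sum_l\pi_l\,\hat x_{sl}\otimes\hat y_{sl}\in V_s(\theta')$$
for all nearby $\pi$. This gives $V_s(\theta)=V_s(\theta')$, and Lemma 2 applies. ∎

### 4.3 The Complete Argument

For points $p_1,\dots,p_\tau\in\mathbb C^D$ and a subspace $\Lambda\subseteq\mathbb C_0^\tau$, define
$$K_\Lambda(p)=\Big\{f\in\mathcal P/\mathbb C:\ df(p_l)=0\text{ for all }l,\ \ \sum_l\alpha_lf(p_l)=0\text{ for all }\alpha\in\Lambda\Big\}.$$
Its dimension is at least $\delta-\dim\Lambda$. Section 5 proves the following result.

**Proposition 1.** *Assume (A), and let $\tau=\lfloor m(abc-1)/(mD+1)\rfloor$. Then $\tau\le(a-1)(b-1)+1$. Fix any subspace $\Lambda\subseteq\mathbb C^\tau_0$ of dimension $\rho\le\delta$. For general $p_1,\dots,p_\tau$, the space $K_\Lambda(p)$ has dimension $\delta-\rho$. If $\rho<\delta$, some element of $K_\Lambda(p)$ is regular at one of the points $p_l$.*

*Proof of Theorem 1.* Necessity is Lemma 1.

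Assume (B) and let $\tau\le(a-1)(b-1)+1\le c$. For general parameters, the vectors $\hat z_{s1},\dots,\hat z_{s\tau}$ are independent. Then $V_s$ is the span of the $c$ matrix slices of $T_s$, so it is determined by the observed distribution. Lemma 2 gives identifiability.

Assume (A), and first take $\tau$ as in Proposition 1, so that $\tau=\tau^*$. Put $\Lambda_m=\mathbb C^\tau_0$. For $s=m,\dots,2$, choose the points $p_s=(p_{sl})_l$ in general position and set
$$\Lambda_{s-1}=\Big\{\alpha\in\Lambda_s:\ \sum_l\alpha_lf(p_{sl})=0\text{ for all }f\in K_{\{0\}}(p_s)\Big\}.$$
Apply Proposition 1 to $\{0\}$ and to a subspace of $\Lambda_s$ of dimension $\min(\delta,\dim\Lambda_s)$. It shows that $\dim\Lambda_{s-1}=\max(0,\dim\Lambda_s-\delta)$. Since $m\delta\ge\tau$, we obtain
$$\dim\Lambda_1=\max\big(0,\ \tau-1-(m-1)\delta\big)<\delta.$$

For general $p_1$, Proposition 1 now supplies $F_1\in K_{\Lambda_1}(p_1)$ that is regular at some $p_{1l}$. Its vector of values is annihilated by $\Lambda_1$. Modulo constant vectors, it is therefore a sum of value vectors of elements of $K_{\{0\}}(p_2),\dots,K_{\{0\}}(p_m)$. So $F_1$ extends to an element of $\mathcal K(p)$.

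The configurations obtained in this way are Zariski dense. Hence, for some fixed $l$, the hypothesis of Lemma 3 at $(1,l)$ holds on a dense constructible set, and so for general $p$. By symmetry among contexts and among states, it holds at every $(s,l)$. It also survives the deletion of latent states, since deletion only removes equations from $\mathcal K(p)$. Lemma 3 therefore applies to every $\tau\le\tau^*$. ∎

## 5 Construction and Analysis

This section proves Proposition 1. Sections 5.1 and 5.2 replace the interpolation problem by a limit system. Sections 5.3 and 5.4 show that this system has the expected rank. Section 5.5 finds a regular solution.

### 5.1 Clusters and Hooks

Put $\Sigma=a+b+c$, $g=\lfloor\tau/c\rfloor$ and $r=\lceil1.2\sqrt\Sigma\,\rceil+1$. Since $ab\le\Sigma^2/9$, $b\le\Sigma/2$ and $c\ge\Sigma/3$, condition (A) gives
$$\sqrt\Sigma\ge18,\qquad a\ge4\sqrt\Sigma,\qquad c\ge6\sqrt\Sigma\ge108,\qquad abc\ge12\Sigma^2.$$
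The last inequality implies $(abc-1)/(\Sigma-\frac52)\ge abc/\Sigma+1$. Hence $abc/\Sigma\le\tau\le abc/(\Sigma-3)$, and
$$2\sqrt\Sigma-1<g\le \frac{ab}{\Sigma-3}.$$
The upper bound yields $a-2g\ge a(a-3)/\Sigma\ge8$ and $g\le\Sigma/9+\frac12$. It also yields $3g\le b+2$, because $(b+2)(\Sigma-3)\ge3ab$. Together with $1.2\sqrt\Sigma\le r-1<1.2\sqrt\Sigma+1$, these give
$$g\ge36,\quad 2g\le a-8,\quad 3g\le b+2,\quad 10\le r\le g-8,\quad 4r+10\le c,\tag{2}$$
$$(r-1)^2\ge\Sigma+2g+51,\qquad (g-1)^2-(r-1)^2\ge n.\tag{3}$$

By the choice of $\tau$ we have $m(\delta-D)\le\tau\le m\delta$. Thus $1\le\delta\le\tau/2+D\le\tau-1$. If $\rho<\delta$, we may enlarge $\Lambda$ to dimension $\delta-1$, because independence of the equations and existence of a regular solution both pass to subsystems. We therefore assume
$$\gamma:=\delta-\rho\in\{0,1\}.$$

Put $\rho_0=\min(\rho,c-1)$ and $\rho_1=\rho-\rho_0$. For $0\le k<c$, define
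$$g_k=\Big\lfloor\frac{(k+1)\tau}{c}\Big\rfloor-\Big\lfloor\frac{k\tau}{c}\Big\rfloor,\qquad h_k=\Big\lfloor\frac{(k+1)\rho_1}{c}\Big\rfloor-\Big\lfloor\frac{k\rho_1}{c}\Big\rfloor.$$
Then $g_k\in\{g,g+1\}$ and $g_0=g$. We label the $\tau$ points by pairs and divide them into *clusters* $G_k=\{(k,i):1\le i\le g_k\}$. From now on, double subscripts refer to these pairs. Cluster and slice indices are read modulo $c$.

**Definition 3 (Hook).** For $2\le i\le g_k$, the *hook* $(k,i)$ consists of the *cross points* $(x_{ki},y_{ki'})$ and $(x_{ki'},y_{ki})$ with $i'<i$. The last $h_k$ hooks of $G_k$ are *closed*, and the others are *open*.

An open hook requires $\phi\in\mathcal B$ to take a single value on its cross points. A closed hook requires a single value on its cross points and $q_{k1}$. The *size* of a hook is its number of equations, which is $2i-3$ if it is open and $2i-2$ if it is closed.

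Since $\rho_1\le\tau/2+n$, we have $h_k<g/2+4$. So all hooks with $i\le10$ are open. The hooks of $G_k$ have total size $S_k=(g_k-1)^2+h_k$.

List the hooks as $\eta_1,\dots,\eta_{\tau-c}$, with the closed ones first and with $i$ decreasing within each cluster. For a vector $v$ indexed by the points, put
$$\Delta_t(v)=v_{t1}-v_{01}\quad(1\le t<c),\qquad \Delta_{c-1+t}(v)=v_{ki}-v_{k1}\quad\text{if }\eta_t=(k,i).$$
These forms are a basis of $\mathbb C_0^\tau$. By Fact 1, we can assign the labels so that $\Lambda$ is complementary to the span of $\Delta_{\rho+1},\dots,\Delta_{\tau-1}$. The equations imposed by $\Lambda$ then read
$$\Delta_t(v)=\sum_{t'>\rho}\beta_{tt'}\Delta_{t'}(v)\qquad(1\le t\le\rho)\tag{4}$$
for some constants $\beta_{tt'}$.

### 5.2 The Limit System

Fix the points $q_l$. Let $M_k\subseteq\mathcal B$ consist of the functions that vanish on $\{x=x_l\}\cup\{y=y_l\}$ for all $l\in G_k$. Let $L_k\subseteq M_k$ be defined by the following *point conditions*. For $k\ne0$ they are $\phi(q_l)=0$ for $l\notin G_k$. For $k=0$ they are
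$$\phi(q_{ji})=\phi(q_{j1})\quad(j\ge1,\ i\ge2),\qquad \phi(q_{t1})=\sum_{\rho<t'<c}\beta_{tt'}\phi(q_{t'1})\quad(1\le t\le\rho_0).$$
The expected dimension of $L_k$ is
$$\sigma_k=(a-g_k)(b-g_k)-(\tau-g_k)+[k=0](c-1-\rho_0),$$
where $[\cdot]$ is the indicator. Direct computation gives
$$S_k-\sigma_k=(n-1)g_k+h_k+1+\tau-ab-[k=0](c-1-\rho_0),\qquad \sum_k(\sigma_k-S_k)=\gamma.\tag{5}$$

Given a vector $w_\eta\in\mathbb C^c$ for each hook $\eta$, define
$$K(w)=\Big\{f\in\bigoplus_kL_k:\ w_\eta\cdot f\text{ satisfies the equations of }\eta\text{ for every }\eta\Big\}.$$
Here $f$ is identified with its list of slices. By (5), $\dim K(w)\ge\gamma$. Call $w$ *tight* if equality holds. This is an open condition on $w$.

**Lemma 4.** *If $w$ is tight, there are configurations $p(\varepsilon)$ with $p_{01}(\varepsilon)=(q_{01},0)$ such that $K_\Lambda(p(\varepsilon))$ has dimension $\gamma$ for small $\varepsilon\ne0$ and tends to $K(w)$ as $\varepsilon\to0$. Here classes modulo constants are normalized by $f(p_{01})=0$.*

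*Proof.* Let $e_0,\dots,e_{c-1}$ be the standard basis of $\mathbb C^c$. Put
$$\zeta_{k1}=e_k+\varepsilon e_0,\qquad \zeta_{ki}=\zeta_{k1}+\varepsilon^{2t}w_{\eta_t}\quad\text{if }\eta_t=(k,i).$$
Let $\nu_k\in\{\varepsilon,1+\varepsilon\}$ be the zeroth coordinate of $\zeta_{k1}$. For small $\varepsilon\ne0$, define $p_l(\varepsilon)=(q_l,z_l)$ by requiring $\hat z_l$ to be proportional to $\zeta_l$.

Consider a convergent sequence $f\in K_\Lambda(p(\varepsilon))$ with $\varepsilon\to0$. The $z$-derivatives give $f_k(q_l)=0$ for all $k\ge1$ and all $l$. So $v_l:=f(p_l)=f_0(q_l)$. The function $\zeta_l\cdot f\in\mathcal B$ is critical at $q_l$, and therefore equals $(\zeta_l)_0v_l$ on $\{x=x_l\}\cup\{y=y_l\}$.

Let $\xi$ be a cross point of $\eta=\eta_t=(k,i)$ formed with $i'<i$. Subtract the identities for $(k,i)$ and $(k,i')$ at $\xi$. By the order of the hooks,
$$\varepsilon^{2t}\big(w_\eta\cdot f(\xi)-(w_\eta)_0v_{ki}\big)=\nu_k(v_{ki}-v_{ki'})+O(\varepsilon^{2t+2}).$$
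Taking $i'=1$ gives $\nu_k(v_{ki}-v_{k1})=O(\varepsilon^{2t})$. In particular,
$$v_{ki}-v_{k1}=O(\varepsilon^{2t-1}).\tag{6}$$
The same estimate for $i'$ gives $\nu_k(v_{ki'}-v_{k1})=O(\varepsilon^{2t+2})$. Hence
$$w_\eta\cdot f(\xi)-w_\eta\cdot f(q_{k1})=\nu_k\varepsilon^{-2t}(v_{ki}-v_{k1})+O(\varepsilon).\tag{7}$$

The first term on the right of (7) does not depend on $\xi$. Thus the limit satisfies the equations of the open hooks. If $\eta_t$ is closed, then (4) expresses $v_{ki}-v_{k1}$ through differences belonging to later hooks. By (6) it is $O(\varepsilon^{2t+1})$, so the right side of (7) tends to zero. The limit therefore satisfies the equations of the closed hooks as well.

In the limit, $f_k$ is critical at each $q_l$ with $l\in G_k$. It also vanishes there, which for $k=0$ follows from (6) and the normalization. So $f_k\in M_k$. The point conditions for $f_0$ follow from (4) and (6).

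Thus every limit lies in $K(w)$. Since $\dim K_\Lambda(p(\varepsilon))\ge\gamma=\dim K(w)$, compactness of Grassmannians gives the claim. ∎

### 5.3 Allocation of Hooks

*Allocating* a hook $\eta$ to slice $k$ means choosing $w_\eta=e_k$. If every hook is allocated, the limit system splits into $c$ separate systems.

**Lemma 5.** *There is an allocation in which slice $k$ receives total size $\sigma_k-\gamma[k=c-1]$, and the following rules hold.*

1. *The hooks $(k,2)$ and $(k,3)$ go to slice $3\lfloor k/3\rfloor+3$ if $k<42$, and to slice $k+1$ otherwise.*
2. *The hooks $(k,4),\dots,(k,r)$ go to slices $k+1$ and $k+2$, with total size at least $20$ going to each.*
3. *The hooks $(k,i)$ with $i>r$ go to slice $k+1$.*

*Proof.* The hooks $(k,4),\dots,(k,10)$ have sizes $5,7,\dots,17$, with total $77$. Sums of two or four of these sizes give all even integers from 12 to 56. Sums of three or five give all odd integers from 21 to 65. So the subset sums cover $[20,57]$.

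Add the later hooks one at a time. Each is smaller than the length of the interval already covered. Hence the subset sums of $(k,4),\dots,(k,r)$ cover $[20,U_k-20]$, where $U_k\ge(r-1)^2-4$ is their total size.

Start with rules 1 and 3, and send all the hooks in rule 2 to slice $k+1$. Let $P_k$ be the total excess over the required sizes in slices $0,\dots,k$. By (5), $P_{c-1}=0$. Moreover,
$$P_k=\sum_{j=0}^k(S_j-\sigma_j)+(S_{c-1}-S_k)-\mu_k+\gamma[k=c-1],$$
where $\mu_k\in\{0,4,8\}$ accounts for rule 1. By (5), the sum equals
$$(n-1)\Big\lfloor\frac{(k+1)\tau}c\Big\rfloor+\Big\lfloor\frac{(k+1)\rho_1}c\Big\rfloor+(k+1)(1+\tau-ab)-(c-1-\rho_0).$$
Without the floors, this is affine in $k$ with slope $(c-1-\rho_0-\gamma)/c\in[-1,1]$. The floors subtract between $0$ and $n$. Also, $S_k$ varies by at most $2g$. Therefore
$$\max P-\min P\le c+n+2g+9=\Sigma+2g+7.$$

For each $k$, move hooks of $G_{k-1}$ covered by rule 2, of total size $20+P_k-\min P$, from slice $k$ to slice $k+1$. By (3), this amount lies in $[20,U_{k-1}-20]$, so the move is possible. The load of slice $k$ drops by $P_k-P_{k-1}$, which was exactly its excess. ∎

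Let $w^0$ denote this allocation. Rule 3 and (3) give $\sigma_k\ge n$ for every $k$. In particular,
$$ab-\tau=\sigma_1+g_1(a+b-1-g_1)\ge n,$$
which is the first assertion of Proposition 1.

### 5.4 Independence within Slices

For a set $\mathcal H$ of hooks, let $L_k(\mathcal H)\subseteq L_k$ be defined by the hooks that are allocated to slice $k$ and do not belong to $\mathcal H$. For $k\ne0$, put
$$E_k=\operatorname{span}\{x_l-x_{01}:l\in G_k\}\oplus\operatorname{span}\{y_l-y_{01}:l\in G_k\}\subseteq\mathbb C^n.$$

**Lemma 6.** *For general points $q_l$, the following hold for every $\mathcal H$.*

*(a) $\dim L_k(\mathcal H)$ equals $\gamma[k=c-1]$ plus the total size of the hooks of $\mathcal H$ allocated to slice $k$. In particular, $w^0$ is tight.*

*(b) Let $k\notin\{0,j,j+1,j+2,j+3\}$. If a hook $(j,i)$ has size at most $\dim L_k(\mathcal H)$, then its equations are independent on $L_k(\mathcal H)$.*

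*(c) For $k\ne0$, the map $\phi\mapsto d\phi(q_{01})$ sends $L_k$ onto the annihilator $E_k^\perp$.*

*(d) A general $\phi\in L_0$ has Hessian of rank $2(a-g)$.*

*Proof.* Let $A_k=\mathbb C^a/\langle\hat x_l:l\in G_k\rangle$ and $B_k=\mathbb C^b/\langle\hat y_l:l\in G_k\rangle$. Then $M_k^*=A_k\otimes B_k$. Evaluation at $(x,y)$ is the tensor $\bar x\otimes\bar y$ of the classes of $\hat x$ and $\hat y$.

We use the following *completion step*. Suppose fewer than $\dim M_k$ independent conditions have been imposed on $M_k$. Add a condition $\phi(q)=\lambda(\phi)$, where $q$ is a new general point and the functional $\lambda$ depends only on earlier points. The enlarged system is still independent. Indeed, the earlier system has a nonzero solution, and a nonzero element of $M_k$ is nonconstant.

(a) Let $Z_k$ consist of $G_{k-1}$, the first $r$ points of $G_{k-2}$, and the first three points of $G_{k-3}$. All hooks allocated to slice $k$ involve only points of $Z_k$. By (2),
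$$|Z_k|\le g+r+4\le2g-4\le\dim B_k-1,\qquad g+6\le\dim A_k-1.\tag{8}$$
So the vectors $\bar y_l$ with $l\in Z_k$ are independent, and so are the vectors $\bar x_l$ of any one cluster other than $G_k$. Hence the tensors
$$\bar x_l\otimes\bar y_{l'}\qquad(l,l'\in Z_k\text{ in the same cluster})\tag{9}$$
are independent. Distinct hooks have distinct cross points, and the point conditions are triangular. It follows that the allocated hook equations and the point conditions at $Z_k$ are independent. For $k=0$, these point conditions involve no point outside $Z_0$, since $Z_0$ contains the first points of the last three clusters.

Add the remaining point conditions by the completion step. For $k=0$, first treat the points $q_{t1}$ in decreasing order of $t$. By Lemma 5, the total number of conditions is $\dim M_k-\gamma[k=c-1]$, so they are all independent. Deleting the hooks of $\mathcal H$ gives (a).

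(b) Pass to the quotient $(A_k/\bar x_{ji})\otimes(B_k/\bar y_{ji})$. By (8), the tensors (9) remain independent there. We can add the evaluations at the general points $q_{ji'}$ with $i'<i$ and keep independence, because (2) gives
$$(g+1)^2+r^2+9+g\le(g+6)(2g-4).$$
The evaluations at $q_{ji}$ and at the cross points of $(j,i)$ lie in the kernel of the quotient map. They are independent, since the vectors $\bar x_l$ with $l\in G_j$ are independent, as are the $\bar y_l$.

Thus the equations of $(j,i)$, those of the allocated hooks outside $\mathcal H$, and the point conditions at all points used so far are jointly independent. The size assumption allows us to add the other point conditions by the completion step.

(c) If $\phi\in M_k$ vanishes at $q_{01}$, then $d\phi(q_{01})\in E_k^\perp$. Every element of $E_k^\perp$ occurs. To see this, take products $\ell(x)\ell'(y)$ of affine functions vanishing at the $x_l$ and $y_l$ with $l\in G_k$, where one factor is $0$ and the other is $1$ at $q_{01}$. So the value and $n-2g_k$ derivatives at $q_{01}$ are independent functionals on $M_k$. Since $\sigma_k\ge n$, the completion step adds all other point conditions without destroying this independence.

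(d) Every element of $M_0$ has the form $(x-x_{01})^{\mathsf T}W(y-y_{01})$ with $\operatorname{rank}W\le a-g$. Fix an element $\phi$ with equality. It is an irreducible quadric whose Hessian has rank $2(a-g)$.

Choose the $\tau-g$ remaining points successively in general position on $\{\phi=0\}$. An element of $\mathcal B$ that vanishes on this hypersurface is a scalar multiple of $\phi$. Also, $\dim M_0-(\tau-g)\ge\sigma_1>0$. So vanishing at these points imposes independent conditions on $M_0$, and $\phi$ is a solution. By openness, a solution of rank $a-g$ also exists for general points. Any such solution belongs to $L_0$. ∎

From now on, fix general points $q_l$.

### 5.5 Releasing the Hooks

Suppose $\gamma=1$. The solution for $w^0$ has only one nonzero slice, so it is not regular. The next lemma shows that moving the vectors $w_\eta$ makes the solution general.

**Lemma 7.** *If $\gamma=1$, there is a nonempty Euclidean open subset of $\bigoplus_kL_k$ each of whose elements lies in $K(w)$ for some tight $w$.*

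*Proof.* For a hook $\eta$ of size $t$, let $J_\eta(f)$ be the $t\times c$ matrix whose column $k$ lists the equations of $\eta$ evaluated on $f_k$. The hook imposes $J_\eta(f)w_\eta=0$.

Call a set $\mathcal H$ of hooks *released* if there are a tight $w$ and an $f\in K(w)$ such that $w$ agrees with $w^0$ outside $\mathcal H$, and $J_\eta(f)$ has full row rank for all $\eta\in\mathcal H$. The empty set is released.

Suppose $\mathcal H$ is released, and perturb $f$ within $\bigoplus_kL_k(\mathcal H)$. For $\eta\in\mathcal H$, the kernel of $J_\eta(f)$ varies continuously. So a small change of these vectors $w_\eta$ restores all the equations, and $w$ stays tight. Thus $f$ can be any point of an open subset of $\bigoplus_kL_k(\mathcal H)$. It therefore suffices to release all hooks.

Taking $f$ general and applying Lemma 6(b) gives the following rule.

> A hook of $G_j$ of size $t$ can be added to a released set $\mathcal H$ if at least $t$ slices $k\notin\{0,j,j+1,j+2,j+3\}$ have $\dim L_k(\mathcal H)\ge t$.

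Indeed, the corresponding $t$ columns of $J_\eta(f)$ are then general vectors in $\mathbb C^t$. We apply the rule repeatedly, reading off the dimensions from Lemmas 5 and 6(a).

Initially, slice $c-1$ has dimension one. This releases the hooks $(j,2)$ with $j<42$. The fourteen slices $3,6,\dots,42$ now have dimension at least 3, and the rule never excludes more than two of them. This releases the hooks $(j,3)$ with $j<42$ and raises those dimensions to at least 12. All hooks with $i\le7$ have size at most 11, so they can now be released.

Suppose that all hooks of index at most $i$ are released, where $7\le i\le g$. Hooks of index $i+1$ have size at most $2i$. It suffices to find $2i+5$ slices of dimension at least $2i$.

- If $i\le r$, the hooks $(k,4),\dots,(k,i)$ contribute at least $(i-1)^2-4\ge4i$ to slices $k+1$ and $k+2$ together. This holds for every $k$, so at least $c/2\ge2r+5$ slices have dimension at least $2i$.
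- If $i>r$, rules 2 and 3 of Lemma 5 show that every slice has dimension at least $20+(2i-3)$. There are $c\ge2g+8$ slices.

By induction, all hooks are released. ∎

**Lemma 8.** *A general $f\in\bigoplus_kL_k$ is regular at $(q_{01},0)$.*

*Proof.* At this point, the block $Q$ is the Hessian of $f_0$, and the rows of $C$ are $\lambda_k=df_k(q_{01})$ for $1\le k<c$. Fix a general $f_0$. By Lemma 6(d) and (2),
$$\dim\ker Q=n-2(a-g)\le c-2.$$
By Lemma 6(c), the rows $\lambda_k$ vary independently over the spaces $E_k^\perp\ne0$. By (2), we have $\dim E_k\le c-2$ and $E_k\cap E_{k'}=0$ for $k\ne k'$. So any two of the spaces $E_k^\perp$ span $(\mathbb C^n)^*$.

Fact 2 now has two consequences. First, a general $C$ has rank $\min(c-1,n)$. Second, a general $C$ is injective on any fixed nonzero subspace $V$ of dimension at most $c-2$, because at most one of the $E_k^\perp$ restricts to zero on $V$. In particular, a general $C$ is injective on $\ker Q$ and on every $E_k$.

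Let $(u,\omega)$ lie in the kernel of the Hessian $H$, so that $Cu=0$ and $Qu+C^{\mathsf T}\omega=0$. For general $C$, the rank of $H$ is locally constant. Hence every first-order variation of $H$ within the family vanishes as a quadratic form on $\ker H$. Varying row $k$ gives $\omega_k\lambda(u)=0$ for all $\lambda\in E_k^\perp$.

If some $\omega_k\ne0$, then $u\in E_k$. If $\omega=0$, then $u\in\ker Q$. In both cases, $Cu=0$ forces $u=0$. Therefore $\ker H=0\oplus\ker C^{\mathsf T}$, and $H$ has rank $n+\min(c-1,n)=\min(D,2n)$. ∎

*Proof of Proposition 1.* The bound on $\tau$ was proved in Section 5.3. By Lemma 6(a), $w^0$ is tight. Lemma 4 and semicontinuity then give $\dim K_\Lambda(p)=\gamma$ for general $p$.

If $\gamma=1$, Lemmas 7 and 8 give a tight $w$ such that $K(w)$ is spanned by a polynomial that is regular at $(q_{01},0)$. By Lemma 4, the same holds for $K_\Lambda(p(\varepsilon))$ when $\varepsilon\ne0$ is small. On the Zariski open set where $K_\Lambda(p)$ is a line, this line varies algebraically, and regularity at $p_{01}$ is an open condition. So it holds for general $p$. ∎

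## 6 Comparison of Bounds

Table 1 evaluates the bounds for Example 1.

**Table 1: Number of latent states for $a=b=c=120$.**

| Result | Largest $\tau$ |
|---|---|
| Zheng, Jiang and Tan [1] | 120 |
| Kruskal's condition [2, 3] | 179 |
| Bocci, Chiantini and Ottaviani [4] | 4706 |
| Lickteig [6] with Massarenti and Mella [7] | 4825 |
| Limit (1) of any context-by-context argument | 4826 |
| Theorem 1, $m=2$ (exact) | 4833 |
| Theorem 1, $m\ge41$ (exact) | 4840 |

Under (A) we have $abc\ge12(a+b+c)^2$, which implies that $\tau^*$ always exceeds the right side of (1). For equal view sizes the excess is $(1-1/m)a/9+O(1)$. Under (B) with $a\ge3$, a single complex tensor is generically identifiable exactly up to rank $(a-1)(b-1)$ [4, Corollary 8.4], and sharing the weights gives one more state.

Theorem 1 does not determine the threshold when both (A) and (B) fail, and some restriction on the sizes is necessary. For $a=b=c=3$ and $m=2$ we have $\tau^*=4$. However, $3\times3\times3$ tensors of rank four lie on a hypersurface [8]. The 51 parameters therefore map into a set of dimension at most 50, and the model is not identifiable.

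## 7 Related Work

The model, the bound $\tau\le b$, and the use of common weights to align labels come from Zheng, Jiang and Tan [1]. They build on Allman, Matias and Rhodes [2], who derived identifiability of latent class models from Kruskal's theorem [3]. Latent class analysis of several tables with equality constraints goes back to Clogg and Goodman [16]. Identifiability with covariates is studied in [17, 18] for regression parametrizations. To our knowledge, no earlier result identifies the present model beyond (1).

For a single tensor with $a\ge4$, Bocci, Chiantini and Ottaviani [4, Corollary 6.2], extending work of Strassen [8], give identifiability for $\tau\le abc/(a+b+c-2)-c$. For equal sizes $a\ge4$, Lickteig's nondefectivity theorem [6] and the criterion of Massarenti and Mella [7] give identifiability for $\tau\le\lfloor a^3/(3a-2)\rfloor-1$.

Several of our tools come from this literature. Lemma 3 adapts the weak defectivity and tangency criteria of [5, 10]. The flattening argument under (B) is that of [4, 5], to which Lemma 2 adds the comparison between contexts. Distributing points among slices follows [6, 8, 9]. The use of infinitesimal degenerations and collisions in interpolation problems follows [11, 12]. What we add is the hook system with its allocation and release, and the treatment of arbitrary linear relations among critical values, which is what couples the contexts.

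## 8 Conclusion

We determined the exact number of generically identifiable latent states for a density-one set of view sizes, and for all sizes with $c>(a-1)(b-1)$, for any number $m\ge2$ of contexts. In the main range, the model is identifiable precisely when it has fewer parameters than free observed probabilities, even if no single context is identifiable. With a binary label, the bound of [1] cannot be improved. For the remaining sizes, $\tau^*$ is still an upper bound, and classifying the cases where it is not attained remains open.
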